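# The Price of a Reactive Opponent in Online Learning with Sliding-Window Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that competes with $N$ experts for $T$ steps and must keep each of $d$ costs within a budget $B$ over every window of $\tau$ steps. The experts satisfy these constraints, all rewards are observed, and a cost-free action is available. Earlier solutions switch experts rarely, which works only if the opponent ignores the agent's actions. We determine what is lost when the opponent reacts to them.

Suppose that $T\ge2\tau$ and that $B$ lies between an absolute constant and $\tau/4$. If all costs are observed, the minimax regret has order $\min\{T,\;T\sqrt{\ln(2d)/B}+\sqrt{\tau T\ln N}\}$. If the agent sees only the costs it pays, $\ln(2d)$ becomes $\ln(dB)$. Our algorithms never violate a constraint, and our lower bounds hold even for the sum of regret and violations. In asymptotic regimes specified below, we also find the leading constant of the long-run regret for every fixed $N$.

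## Introduction

Kveton et al. (2008a; 2008b) showed how to combine experts under sliding-window constraints. An arbitrator makes each expert feasible by overriding it with a cost-free action. Because switching between feasible experts can still break a constraint, their learner is lazy and follows one expert for a long segment.

This regret analysis needs the rewards in a segment to be independent of the expert drawn for it. An opponent who watches the agent learns that expert after one step. The agent must therefore keep randomizing, but then its window costs fluctuate around those of the experts. We ask how much reward this conflict must cost.

Our first contribution is the answer, up to absolute constants, for $T\ge2\tau$ and budgets between an absolute constant and $\tau/4$. Average regret cannot vanish. Its long-run value has order $\min\{1,\sqrt{\ln(2d)/B}\}$ when all costs are observed, and $\min\{1,\sqrt{\ln(dB)/B}\}$ when only paid costs are observed. The first rate requires a new arbitrator, which uses the costs of actions that were not played. Without the cost-free action, regret plus violations is at least a fixed fraction of $T$, however large $B$ is.

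Our second contribution is the leading constant. Fix $N$, and let $B\to\infty$ with $B\le\tau/(2N)$ and $\ln d=o(B)$. The long-run average regret is then asymptotic to

$$\sqrt{\Big(1-\frac1N\Big)\frac{2\ln d+\ln B}{B}}\quad\text{(paid costs)},\qquad \sqrt{\Big(1-\frac1N\Big)\frac{2\ln d}{B}}\quad\text{(all costs, if also } d\to\infty).$$

We begin with the model and the related literature. We then present the algorithms, prove the lower bounds, and combine the two.

## Constrained optimization with a reactive opponent

At step $t$, $N\ge2$ experts recommend actions $\xi_1(t),\dots,\xi_N(t)\in A$. The opponent chooses a reward function $r_t$ and cost functions $c_{t,1},\dots,c_{t,d}$, all from $A$ to $[0,1]$. The agent sees the advice, but not these functions, and draws an action $\theta_t$. Its constraints are

$$\sum_{s=t-\tau+1}^{t}c_{s,j}(\theta_s)\le B\qquad\text{for all }t,j. \tag{1}$$

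Here $B=c_0\tau\ge1$, where $c_0$ is the limit on the average cost, and terms with $s\le0$ are zero. The set $A$ contains a *null action* $\theta^0$ whose costs are always zero. The agent knows $T$.

The opponent is *reactive*. Advice, rewards and costs at step $t$ may depend on everything that happened earlier, but not on the agent's coin flips at step $t$.

**Assumption 1.** *On every play, every expert satisfies (1).*

This holds, for instance, if each expert passes through the *greedy arbitrator* of Kveton et al. (2008a). That arbitrator substitutes $\theta^0$ whenever some cost paid over the previous $\tau-1$ steps exceeds $B-1$.

After each step, the agent observes the function $r_t$. Under *full feedback* it also observes the functions $c_{t,j}$. Under *own-cost feedback* it observes only the values $c_{t,j}(\theta_t)$. Its regret is

$$E\Big[\max_n\sum_{t=1}^T r_t(\xi_n(t))-\sum_{t=1}^T r_t(\theta_t)\Big].$$

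This is regret on the realized sequence. Policy regret against unrestricted reactive opponents is linear even without constraints (Arora, Dekel, & Tewari 2012).

The agent's *loss* is its regret plus the expected number of steps at which (1) fails. We write $R_T^{\rm full}$ and $R_T^{\rm own}$ for the minimax loss. The worst case is over action sets, advice and opponents that obey Assumption 1. Throughout, $\sigma^2=1-1/N$.

## Existing work

Against an oblivious opponent, our problem reduces to learning with switching costs (Kalai & Vempala 2005; Geulen, Vöcking, & Winkler 2010). Playing $\theta^0$ for $\tau$ steps after each switch gives regret $O(\sqrt{\tau T\ln N})$ with no violations, for any $d$. Switching costs are known to force linear regret against reactive opponents (see Altschuler & Talwar 2018). That does not settle our question, because a window constraint need not charge for every switch.

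Mannor and Tsitsiklis (2006) proved an impossibility result for a single terminal constraint. Later work controls cumulative violation in convex problems. It covers window-feasible benchmarks (Liakopoulos et al. 2019), adversarial constraints (Sinha & Vaze 2024), and constraints with memory (Abdullah et al. 2026). In those models a mixture is played directly, so there is no sampling noise. Hosseini, Abbasi-Yadkori, and Vakili (2026) enforce exact window constraints, with a known feasible set and stochastic rewards.

Rates resembling ours appear in online allocation. Scaling down a fractional solution and discarding overflows loses a fraction $O(\sqrt{\ln B/B})$ (Hajiaghayi, Kleinberg, & Sandholm 2007), also for reusable resources (Feng, Niazadeh, & Saberi 2022). Our Proposition 1 is this method. Alaei (2014) removed the logarithm for one budget and independent arrivals. Kesselheim et al. (2014) obtained $O(\sqrt{\ln d/B})$ for packing programs in random order. Dinev and Weinberg (2024) showed that contention resolution needs the logarithm when the adversary knows all random outcomes in advance. In our problem, the windows overlap and the opponent chooses each cost after seeing the agent's past. Whether $\ln B$ is needed then depends on the feedback.

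We use three classical ideas: the token bucket (Turner 1986), the repelling drift of a Bessel process, and the truncated second-moment method from sparse detection (Ingster 1997).

## Learning against a reactive opponent

We first show why the two obvious approaches fail. We then give one algorithm for each kind of feedback.

### Two illustrative examples

**Example 1.** *Two experts recommend different cost-free actions. The opponent pays 1 to the expert that the agent did not follow at the previous step, and 0 to the other. The better expert earns at least $T/2$. A lazy learner with segments of length $L$ earns at most $\lceil T/L\rceil$.*

One might instead draw a new expert at every step and arbitrate the result greedily.

**Example 2.** *Let $B\le\tau/4$ be a large integer. Two experts always earn 1, so exponential weights stay uniform, and $\theta^0$ earns 0. In each period of $2\tau$ steps, the first $2B-2$ steps charge a unit cost to the two experts in turn. Each expert pays $B-1$. With probability close to $1/2$, the agent's cost reaches $B$, and it is then overridden for at least $\tau/2$ steps. Its average regret stays bounded away from zero as $B$ grows.*

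### Proposals

Both algorithms draw a proposal from slightly reduced exponential weights and pass it to an arbitrator. Let

$$\eta=\sqrt{\frac{\ln N}{\tau T}},\qquad w_t(n)\propto\exp\Big(\eta\sum_{s<t}r_s(\xi_n(s))\Big),\qquad z=\sqrt B,\qquad \beta=1-\frac{x+2z}{B},$$

where $w_t$ sums to one and the margin $x\ge0$ is chosen later. If $\beta\le0$, the agent always plays $\theta^0$, and the bounds below are trivial. Otherwise the proposal is $\xi_n(t)$ with probability $q_t(n)=\beta e^{-\eta\tau}w_t(n)$, and $\theta^0$ with the remaining probability.

Let $y_{t,j}$ be the $j$-th cost of the proposal. Given the past and the opponent's current move, its mean is $m_{t,j}=\sum_nq_t(n)c_{t,j}(\xi_n(t))$. Put

$$V=\min\{B,\ \sigma^2B+x+2z+2\eta\tau B\}.$$

**Lemma 1.** *Over any interval of at most $\tau$ steps, the means $m_{t,j}$ sum to at most $B-x-2z$, and the conditional variances of $y_{t,j}$ sum to at most $V$. If each proposal is replaced by $\theta^0$ with unconditional probability at most $h$, the regret is at most*

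$$3\sqrt{\tau T\ln N}+T\Big(\frac{x+2z}{B}+h\Big).$$

**Proof:** Let $w$ be the weights at the start of the interval. Within the interval, $\beta e^{-2\eta\tau}w(n)\le q_t(n)\le\beta w(n)$. By Assumption 1, the means sum to at most $\beta B$.

The variance at step $t$ is at most $\sum_nq_t(n)(1-q_t(n))c_{t,j}(\xi_n(t))$. Since $\sum_nw(n)^2\ge1/N$, the variances sum to at most $B(1-\beta e^{-2\eta\tau}/N)\le V$.

On every play, the best expert earns at most $\sum_t\sum_nw_t(n)r_t(\xi_n(t))+\ln N/\eta+\eta T/8$ (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). Reducing the weights loses at most $1-\beta+\eta\tau$ per step, and arbitration loses at most $h$. ∎

We will use the inequality of Freedman (1975). If a martingale $M$ starts at zero, has increments bounded by 1 in absolute value, and has predictable variance $\langle M\rangle$, then

$$\Pr(\exists i:\ M_i\ge a,\ \langle M\rangle_i\le v)\le\exp\Big(-\frac{a^2}{2v+2a/3}\Big). \tag{2}$$

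For $a=\sqrt{2v\Lambda}+\Lambda$, the right side is at most $e^{-\Lambda}$.

### Greedy arbitration

**Proposition 1.** *Let $\Lambda=\ln(d\sqrt B)$, and let $x$ be the least nonnegative solution of $x=\sqrt{2V\Lambda}+\Lambda$. Under Assumption 1, greedy arbitration of the proposals uses only own-cost feedback, violates no constraint, and has regret at most*

$$3\sqrt{\tau T\ln N}+T\big(x/B+3/\sqrt B\big).$$

**Proof:** A solution exists because $V$ is continuous and bounded in $x$. Feasibility is immediate. An override at step $t$ requires $\sum_{s=t-\tau+1}^{t-1}y_{s,j}>B-1$ for some $j$. By Lemma 1, this sum then exceeds the sum of its conditional means by more than $x$. By (2), the probability is at most $de^{-\Lambda}=1/\sqrt B$. Now apply Lemma 1. ∎

### Arbitration with a reserve

The margin in Proposition 1 contains $\ln B$ because an exhausted budget is expensive and must be very rare. The arbitrator in Figure 1 slows down before the budget is exhausted.

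It keeps a reserve $Z_j$ for each constraint, initially equal to $z$. Normally the reserve is credited with the cost of the proposal, so it cannot fall. After an unlucky run, the constraint becomes *alert*, and only the mean cost is credited. The arbitrator then vetoes with probability inversely proportional to the reserve, which repels the reserve from zero.

> **Inputs:** the proposal at step $t$; reserves $Z_1,\dots,Z_d$; past credits $u_{s,j}$ and means $m_{s,j}$; parameters $x,z,k$
>
> **Algorithm:**
> 1. Call $j$ alert if $\sum_{i=s}^{t-1}(u_{i,j}-m_{i,j})>x-1$ for some $s\in[t-\tau+1,t]$.
> 2. Let $h_t$ be the maximum of $\min\{1,5k/Z_j\}$ over alert $j$, or 0 if no $j$ is alert.
> 3. With probability $h_t$, independently of the proposal, play $\theta_t=\theta^0$. Otherwise play the proposal.
> 4. For each $j$, set $u_{t,j}=m_{t,j}$ if $j$ is alert, and $u_{t,j}=y_{t,j}$ otherwise.
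> 5. For each $j$, set $Z_j\leftarrow\min\{z,\ Z_j+u_{t,j}-c_{t,j}(\theta_t)+z/\tau\}$.
>
> **Outputs:** the action $\theta_t$; updated reserves and credits

*Figure 1: The reserve arbitrator.*

**Proposition 2.** *Let $k=\max\{2,\lceil\ln d\rceil\}$ and $\Lambda=\ln(2d(k+1)k^2)$. Let $x$ be the least nonnegative solution of*

$$x=1+(1+k^{-1/2})\sqrt{2V\Lambda}+2\Lambda .$$

*Under Assumption 1 and full feedback, the reserve arbitrator violates no constraint and has regret at most*

$$3\sqrt{\tau T\ln N}+T\big(x/B+252/\sqrt B\big).$$

**Proof:** We drop the index $j$ when it is fixed.

*Feasibility.* The reserve can fall only when the constraint is alert and $Z>5k$, and then by at most 1. Hence $0<Z\le z$ always.

The sum of $u-m$ over any interval of at most $\tau$ steps is at most $x$. This follows by induction on the last step: an alert step adds zero, and any other step adds at most 1 to a sum of at most $x-1$.

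Summing step 5 over a window shows that the paid cost is at most $\sum u+2z\le\sum m+x+2z\le B$.

*Alerts are rare.* Fix $t$, and let $M_i=\sum_{s=t-\tau+1}^{i}(u_s-m_s)$ for $t-\tau\le i<t$. Alertness is predictable, so $M$ is a martingale with $\langle M\rangle\le V$. For $l=0,\dots,k$, let $s_l$ be the first $i$, if any, with $\langle M\rangle_i\ge lV/k$. Every $i$ has some $s_l\le i$ with $\langle M\rangle_i-\langle M\rangle_{s_l}\le V/k$.

Apply (2) twice from each $s_l$. Except with probability $2(k+1)e^{-\Lambda}$, all such pairs satisfy

$$M_{t-1}-M_{s_l}\le\sqrt{2V\Lambda}+\Lambda,\qquad M_{s_l}-M_i\le\sqrt{2V\Lambda/k}+\Lambda .$$

In that case $M_{t-1}-M_i\le x-1$ for every $i$. A union bound over the constraints gives

$$\Pr(\text{some constraint is alert at }t)\le k^{-2}. \tag{3}$$

*Reserves stay large.* For $Y>0$, let $\phi(Y)=(z/Y-1)_+^k$. This function is convex, nonincreasing and continuously differentiable. For $Y<z$ and $v=z/Y-1$,

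$$|\phi'(Y)|=kv^{k-1}\frac{z}{Y^2},\qquad \phi''(Y)=k(k-1)v^{k-2}\frac{z^2}{Y^4}+2kv^{k-1}\frac z{Y^3}.$$

So $\phi''$ is nonincreasing. Let $\Delta=u_t-c_t(\theta_t)$ and $D=k(k+1)(20/9)^{k+2}$. We claim that, given the past and the opponent's current move,

$$E\,\phi(Z+\Delta)\le\phi(Z)+Dm_t/B. \tag{4}$$

If the constraint is not alert, or if $Z\le5k$, then $\Delta\ge0$ and (4) holds. Otherwise $E\Delta=h_tm_t\ge5km_t/Z$, $E\Delta^2\le2m_t$, and $\Delta\ge-1$. Taylor's theorem gives

$$E\,\phi(Z+\Delta)\le\phi(Z)+m_t\big[\phi''(Z-1)-5k|\phi'(Z)|/Z\big].$$

Here $Z-1\ge0.9Z\ge4.5k$. There are two cases.

- Suppose $Z\le z/2$. For $Y\le z/2$ we have $v\ge z/(2Y)$, so $\phi''(Y)\le(2k/Y)|\phi'(Y)|$. Integrating gives $|\phi'(Z-1)|\le e^{4/9}|\phi'(Z)|$. Hence $\phi''(Z-1)\le4k|\phi'(Z)|/Z$, and the bracket is negative.
- Suppose $Z>z/2$. Then $Y=Z-1\ge0.45z$, and $\phi''(Y)\le k(k+1)(z/Y)^{k+2}/z^2\le D/B$.

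This proves (4).

Next, $\phi(Y+z/\tau)\le(1-1/\tau)\phi(Y)$, and capping at $z$ does not change $\phi$. The potential starts at zero. After any step $t$, therefore,

$$E\,\phi(Z)\le\frac DB\,E\sum_{s\le t}(1-1/\tau)^{t-s}m_s\le\frac{D}{1-e^{-1}}\le18^k .$$

The middle inequality groups the sum into windows and uses Lemma 1. Since $k\ge\ln d$, the $L^k$ norm of $\max_jz/Z_j$ is at most $1+18d^{1/k}\le50$.

*Regret.* By the Cauchy–Schwarz inequality and (3),

$$E\,h_t\le\frac{5k}{z}\cdot50\cdot\frac1k=\frac{250}{\sqrt B}.$$

Lemma 1 completes the proof. ∎

## Lower bounds

The opponent uses rewards to make the agent spread its play over the experts. It then charges random costs. If the agent happens to pay more than every expert, the opponent fills the experts' remaining budget with a cost that only the null action avoids.

**Proposition 3.** *Fix $N\ge2$ and $0<\gamma\le1/20$. There is $K_0=K_0(N,\gamma)$ with the following property. Suppose that*

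$$B\le\frac{\tau}{2N},\qquad K\ge\max\{K_0,\tfrac12\ln d\},\qquad \delta:=\sigma\sqrt{2K/B}\le\frac{\gamma^3}{20},$$

*and put $\chi=e^{(1+\gamma)K}/d$. Let the actions be $0,1,\dots,N$, where 0 is null and expert $n$ always recommends $n$. For every agent, some opponent obeying Assumption 1 forces a loss of at least $\tau\lfloor T/\tau\rfloor$ times*

*(a) $(1-15\gamma)\,\delta/(1+\chi)$, under full feedback;*

*(b) $(1-15\gamma)\min\{\delta,\ \gamma^4/(20(1+\chi))\}$, under own-cost feedback;*

*(c) $\gamma^2/(80(1+\chi))$, under full feedback if action 0 is forbidden.*

**Proof:** Note that $\delta^2B=2\sigma^2K\in[K,2K]$. We may describe the agent by the distribution $\pi_t$ of its next action, given its past actions and observations.

*Rewards.* Action 0 earns 0. One non-null action with the largest $\pi_t(n)$, chosen by a fixed rule, earns $1-\gamma$. All other actions earn 1. Put

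$$b_t=\max_{n\ge1}\pi_t(n)-\frac{1-\pi_t(0)}{N}\ge0 .$$

The conditional regret at step $t$ against the average expert is

$$\rho_t=(1-\gamma/N)\pi_t(0)+\gamma b_t\ge0 .$$

The regret is at least $E\sum_t\rho_t$. We call the sum of $\rho_t$ over a set of steps, plus the number of violations there, the *charge* of those steps. The rewards depend only on the agent's own history, so they reveal nothing about unobserved costs.

*Costs.* Divide time into blocks of $\tau$ steps, and leave any final partial block free of costs. Set

$$L'=\lceil\gamma\tau\rceil,\qquad L=\tau-2L'\ge(1-3\gamma)\tau,\qquad \mu=(1-13\delta)B/L .$$

In the first $L$ steps of a block, costs follow one of these laws.

- Under $P$, each constraint assigns a unit cost to at most one non-null action per step. Each such action is hit with probability $\mu$. Steps and constraints are independent.
- Under $P_j$, the same holds, except that constraint $j$ uses the probability $(1+\delta)\mu$.

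These laws exist because $N(1+\delta)\mu\le NB/L\le1$.

Let $X_{n,j}(i)$ be the $j$-th cost of expert $n$ over the first $i$ steps of the block. Let $Y_j$ be the agent's $j$-th cost over the first $L$ steps. The block is *regular* if

$$|X_{n,j}(i)-\mu i|\le4\delta B\qquad\text{for all }n,j\text{ and }i\le L .$$

As soon as regularity fails, all later costs in the block are zero.

The block is a *trap* if it is regular and $Y_j\ge\max_nX_{n,j}(L)+\gamma\delta B$ for some $j$. In a trap, the opponent takes such a $j$ and sets $F=B-\max_nX_{n,j}(L)\le17\delta B$. For the next $L'$ steps, every non-null action has $j$-th cost $F/L'\le1$. We call these steps the *top-up*.

All other costs in a block are zero. The block after a trap has no costs at all. The remaining blocks are called *active*.

*The experts are feasible.* A window that meets a top-up contains costs from only that block, and these total at most $B$ for each expert. Any other window covers the end of one block and the start of the next, with at most $L$ random steps in all. An expert pays at most $\mu L+3(4\delta B+1)\le B$ in it.

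*Two costly events.* Suppose the agent plays 0 fewer than $\gamma L'/17$ times in a top-up. Then its cost in the block exceeds $B$, and it violates (1) at each of the last $L'$ steps. So, given a trap, the expected charge of the rest of the block is at least

$$(1-\gamma)\gamma L'/17\ge\gamma^2\tau/20\ge\delta\tau/\gamma. \tag{5}$$

The second event is that the agent is cautious:

$$\mathcal C=\Big\{\sum_{t\le L}\big[(1+\delta)\pi_t(0)+2\delta b_t\big]\ge(1-3\gamma)\delta L\Big\},$$

where time is counted within the block. Since $2\delta\le\gamma$, on $\mathcal C$ the charge is at least

$$\frac{1-\gamma}{1+\delta}(1-3\gamma)\delta L\ge(1-8\gamma)\delta\tau. \tag{6}$$

*A planted law.* Condition on the history before an active block. We analyze its first $L$ steps without the stopping rule, which changes nothing on regular blocks.

Let $Q_j$ agree with $P$ except in constraint $j$. There, if the agent plays a non-null action, that action is hit with probability $(1+\delta)\mu$. Each other non-null action is hit with probability $(1-\delta/(N-1))\mu$. The opponent cannot use $Q_j$, because it depends on the current action. It serves only in the analysis.

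We establish three facts for large $K_0$.

First, under $P_j$ or $Q_j$, the block is regular with probability at least $1-\gamma$. Each count has its compensator within $\delta B$ of $\mu i$ and predictable variance at most $B$. By (2), a further deviation of $3\delta B$ in some count has probability at most $2Nde^{-4K}\le2Ne^{-2K}\le\gamma$.

Second, let $\mathcal E$ be the event that the block is a trap, or is regular and lies in $\mathcal C$. Then

$$Q_j(\mathcal E)\ge1-2\gamma. \tag{7}$$

Indeed, under $Q_j$ the agent's conditional mean $j$-th cost is $(1+\delta)(1-\pi_t(0))\mu$. That of expert $n$ is

$$\mu\Big(1+\delta\,\frac{N\pi_t(n)-(1-\pi_t(0))}{N-1}\Big)\le\mu(1+2\delta b_t).$$

Outside $\mathcal C$, the compensator of $Y_j-X_{n,j}(L)$ therefore exceeds $3\gamma\delta\mu L\ge2\gamma\delta B$. The martingale part has variance at most $2B$. By Chebyshev's inequality, it falls below $-\gamma\delta B$ for some $n$ with probability at most $2N/(\gamma^2K)\le\gamma$. Together with the first fact, this gives (7).

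Third, let $Q=\frac1d\sum_jQ_j$. Every event $\mathcal A$ determined by the first $L$ steps satisfies

$$P(\mathcal A)\ge\frac{(Q(\mathcal A)-\gamma)_+^2}{1+\chi}. \tag{8}$$

To see this, let $G_j=dQ_j/dP$. Write $\mathrm{kl}$ for the Bernoulli relative entropy. Under $Q_j$, the compensator of $\ln G_j$ is at most

$$N\mu L\cdot\mathrm{kl}\Big(\frac{1+\delta}N\,\Big\|\,\frac1N\Big)\le N\mu L\,\frac{\delta^2}{2N\sigma^2(1-\delta)}\le K .$$

Here we used $\mathrm{kl}(a\|b)\le(a-b)^2/(2\min_{b\le y\le a}y(1-y))$. Each increment of $\ln G_j$ has size at most $2\delta$ and is nonzero with probability at most $N\mu$. The martingale part thus has variance at most $8NK$, and

$$Q_j(G_j>e^{(1+\gamma)K})\le\frac{8N}{\gamma^2K}\le\gamma .$$

Set $W=\frac1d\sum_jG_j\mathbf 1[G_j\le e^{(1+\gamma)K}]$. Then $E_P[W\mathbf 1_{\mathcal A}]\ge Q(\mathcal A)-\gamma$. Given the past and the current action, different constraints are independent. Hence $E_P[G_iG_j]=1$ for $i\ne j$, and $E_PW^2\le1+\chi$. The Cauchy–Schwarz inequality gives (8).

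*The charge of an active block.* For (a), the opponent uses $P$. By (7) and (8), $P(\mathcal E)\ge(1-3\gamma)^2/(1+\chi)$. By (5) and (6), the expected charge is at least $(1-14\gamma)\delta\tau/(1+\chi)$.

For (b), the agent's actions and observations have the same law under $Q_j$ and $P_j$. Hence $Q_j(\mathcal C)=P_j(\mathcal C)$. There are two cases.

- If $Q(\mathcal C)\ge1-4\gamma$, then under some $P_j$ the block is regular and lies in $\mathcal C$ with probability at least $1-5\gamma$. The opponent uses this law. By (6), the expected charge is at least $(1-13\gamma)\delta\tau$.
- Otherwise, (7) shows that a trap has $Q$-probability at least $2\gamma$. The opponent uses $P$. By (8) and (5), the expected charge is at least $\gamma^4\tau/(20(1+\chi))$.

For (c), we have $\pi_t(0)=0$. On $\mathcal C$ the charge is then at least $\gamma(1-3\gamma)L/2\ge\gamma^2\tau/20$. The argument for (a) gives an expected charge of at least $\gamma^2\tau/(40(1+\chi))$.

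*Summing over blocks.* At least half of the blocks are active, which proves (c).

For (a) and (b), let $\ell$ be the smaller of $\delta\tau$ and the guaranteed expected charge of an active block. Let $U$ be the number of traps and $S$ the total expected charge. Then $S\ge\ell(\lfloor T/\tau\rfloor-EU)$. By (5), also $S\ge(\ell/\gamma)EU$. Thus $S\ge\ell\lfloor T/\tau\rfloor/(1+\gamma)$, which gives both claims. ∎

The remaining term of the regret is necessary even against an oblivious opponent.

**Proposition 4.** *If $3\le B\le\tau/4$ and $T\ge2\tau$, an oblivious opponent obeying Assumption 1 forces a loss of $\Omega(\min\{T,\sqrt{\tau T\ln N}\})$, under either kind of feedback.*

**Proof:** Use actions $0,1,2$, one constraint, and $n=\lfloor T/(2\tau)\rfloor$ blocks of length $2\tau$. Let $\ell=\lfloor\tau/3\rfloor\ge B$. In the first $\ell$ steps of a block, action 1 earns $1/2$ and costs $B/\ell$. In the next $\ell$ steps, action 2 earns $\zeta$ and costs $B/\ell$, where $\zeta$ is a fair bit drawn for the block. All other rewards and costs are zero.

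Suppose the agent plays action 1 on $a$ steps of the first phase. If it plays action 2 on more than $\ell-a$ steps of the second, it violates at least $\ell$ constraints. Its reward minus violations is therefore at most $a/2+\zeta(\ell-a)$, whose expectation is $\ell/2$.

Form $g=\min\{n,\lfloor\log_2N\rfloor\}$ epochs of $\lfloor n/g\rfloor$ blocks each, and set all later rewards and costs to zero. Take as experts the $2^g$ ways to choose action 1 or 2 in each epoch, repeated if necessary. All of them are feasible. By Khintchine's inequality, the better action in an epoch beats the rate of $\ell/2$ per block by $\Omega(\ell\sqrt{n/g})$ in expectation. The total is $\Omega(\ell\sqrt{ng})$. ∎

## The price of a reactive opponent

**Theorem 1.** *There is an absolute constant $B_0$ such that, for $N\ge2$, $d\ge1$, $B_0\le B\le\tau/4$ and $T\ge2\tau$,*

$$R_T^{\rm full}=\Theta\Big(\min\Big\{T,\ T\sqrt{\tfrac{\ln(2d)}B}+\sqrt{\tau T\ln N}\Big\}\Big),$$

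$$R_T^{\rm own}=\Theta\Big(\min\Big\{T,\ T\sqrt{\tfrac{\ln(dB)}B}+\sqrt{\tau T\ln N}\Big\}\Big).$$

*The implied constants are absolute, and both upper bounds are attained without violations. If no null action is available, the minimax loss is $\Theta(T)$, already for $N=2$, $d=1$ and full feedback.*

**Proof:** Since $V\le B$, both margins satisfy $x=O(\sqrt{B\Lambda}+\Lambda)$. We have $\Lambda=O(\ln(dB))$ in Proposition 1 and $\Lambda=O(\ln(2d))$ in Proposition 2. Regret is also at most $T$. This gives the upper bounds.

For the lower bounds, Proposition 4 supplies the term with $\ln N$. For the other term, apply Proposition 3 with two distinct experts and $\gamma=1/20$, so that $\delta=\sqrt{K/B}$. By leaving constraints unused, we may reduce $d$ until $\ln d$ is at most a small constant times $B$. This changes $\min\{1,\sqrt{\ln(2d)/B}\}$ and $\min\{1,\sqrt{\ln(dB)/B}\}$ only by constant factors. For large $B_0$, both choices below then satisfy the hypotheses.

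Under full feedback, take $K=K_0+\frac12\ln d$. Then $\chi=O(1)$, and part (a) gives $\Omega(\delta T)$. Part (c) with $d=1$ gives the last claim.

Under own-cost feedback, take $K=\frac12\ln(d\sqrt B)$. Then $\delta\chi=\sqrt K\,(d\sqrt B)^{-(1-\gamma)/2}=O(1)$, and part (b) gives $\Omega(\delta T)$. ∎

The term $\sqrt{\tau T\ln N}$ is the minimax rate against oblivious opponents. The term linear in $T$ is therefore the price of being watched. We now identify its constant.

**Theorem 2.** *Fix $N\ge2$. Let $\tau,B,d$ vary so that $B\to\infty$, $B\le\tau/(2N)$ and $\ln d=o(B)$. Then the lower and upper limits of $R^{\rm own}_T/T$ as $T\to\infty$ are both*

$$(1+o(1))\sqrt{\Big(1-\frac1N\Big)\frac{2\ln d+\ln B}{B}} .$$

*If also $d\to\infty$, the lower and upper limits of $R_T^{\rm full}/T$ are both*

$$(1+o(1))\sqrt{\Big(1-\frac1N\Big)\frac{2\ln d}{B}} .$$

**Proof:** As $T\to\infty$, we have $\eta\tau\to0$. In both algorithms $\Lambda=o(B)$, so $x=o(B)$ and $V=(\sigma^2+o(1))B$. Hence $x/B=(1+o(1))\sigma\sqrt{2\Lambda/B}$. Here $\Lambda=\ln(d\sqrt B)$ in Proposition 1. In Proposition 2, $d\to\infty$ gives $k\to\infty$ and $\Lambda=(1+o(1))\ln d$. Since $\Lambda\to\infty$, the terms of order $1/\sqrt B$ are negligible. This proves the upper bounds.

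For the lower bounds, fix $\gamma$. Under full feedback, take $K=(1-\gamma)\ln d$. Then $\delta\to0$ and $\chi=d^{-\gamma^2}\to0$, and we apply Proposition 3(a).

Under own-cost feedback, take $K=(1-\gamma)\ln(d\sqrt B)$. Then $\delta\to0$ and $\delta\chi=\sigma\sqrt{2K}\,(d\sqrt B)^{-\gamma^2}\to0$. So the minimum in Proposition 3(b) is eventually $\delta$.

Letting $\gamma\to0$ completes the proof. ∎

## Conclusions

A reactive opponent makes vanishing regret incompatible with sliding-window constraints. With a null action, the unavoidable loss is small for large budgets, and the algorithms above attain its order.

Kveton et al. (2008a) asked how arbitration degrades with several constraints, and whether it can be avoided. For reactive opponents, in the range of Theorem 1, both questions now have answers. Under full feedback, the price grows as $\sqrt{\ln(2d)}$ until it reaches a constant. Without the arbitrating action, a constant loss per step cannot be avoided.

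Our absolute constants, including $B_0$, are large, and we make no numerical claim for small budgets. We have not determined the leading constant under full feedback when $d$ stays bounded. Constraints that weight the steps of a window unequally also remain open.
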